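# A Simpler Proof that Local Optima in Contrastive Learning Are Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Luo, Chatziafratis, Panageas, Shahkar and Stavroulakis (2025) showed that locally maximizing the weight of satisfied triplets is PLS-hard, in every fixed Euclidean dimension and on trees, and that finding a stationary point of the Triplet Loss is CLS-hard. We give a simpler proof. On the line, one extra point and two triplets per edge encode Max-Cut. A short lemma about perpendicular bisectors raises the dimension, and the same instance serves for contrastive and betweenness triplets. The same two kinds of triplets handle trees. We also give a self-contained proof of the accompanying exponential lower bound. It holds for every choice of improving moves, and for projected gradient descent with arbitrary step sizes.

## 1 Introduction

Contrastive learning fits a representation to comparisons. The data are weighted triplets $(x,y,z)$, each asking that the anchor $x$ be nearer to $y$ than to $z$. Since the best fit is NP-hard to compute, one usually improves a representation step by step until no step helps.

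**Contrastive objectives.** Yan et al. (2025) proved that even such a stopping point is hard to find, for three objectives:

1. the weight of triplets satisfied by an embedding in $\mathbb R^d$, for contrastive or betweenness triplets;
2. the weight of triplets satisfied by a rooted binary tree;
3. the Triplet Loss of Schroff et al. (2015).

Their discrete reductions force auxiliary points, which we call *pivots*, into a prescribed shape, and then confine the remaining points to two small regions. This suggests the following question.

> **Question:** *Can hardness be proved without prescribing a shape for the pivots?*

### 1.1 Our contributions

We answer this question positively and obtain a short proof of their main theorem.

**Theorem** (Yan et al., 2025; see Theorems 3.4, 3.5, 4.1 and 5.1)**.** *Finding a local optimum is PLS-hard for Objective 1 in every fixed dimension and for Objective 2. It is CLS-hard for Objective 3 in every dimension. Hence no polynomial-time algorithm finds one unless $\mathsf{PLS}\subseteq\mathsf P$, respectively $\mathsf{CLS}\subseteq\mathsf P$. Unconditionally, each objective has instances and starting points from which local search (gradient descent, for Objective 3) takes exponentially many steps.*

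We use only two outside results, the hardness of local Max-Cut and of KKT points of quadratic programs. The original proof starts from the same two.

| Setting | Yan et al. (2025) | This paper |
|---|---|---|
| Contrastive, $d=1$ | three pivots, two levels of heavy weights | one pivot, no heavy weights |
| Betweenness, any $d$ | a regular simplex forced by induction, and two rays computed in coordinates | one bisector per added dimension |
| Contrastive, any $d$ | a further gadget that cuts the rays to segments | the same instance as for betweenness |
| Trees | four pivots, four types of triplets | two pivots, two types of triplets |
| Triplet Loss | a linear system for 12 triplets and their duals | one identity per monomial |

**Earlier proofs of hardness.** The proof of Yan et al. is the only one we know. Vlatakis-Gkaragkounis and Xiong (2026) reuse its continuous reduction to prove CLS-completeness for large margins.

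Our building blocks come from Yan et al.: the edge triplets, the heavy pairs that force equal distances, and the twin pivot of Section 5. Encoding a cut edge by the betweenness triplet $(u,X,v)$ goes back at least to Chor and Sudan (1998). Section 4 shortens the argument of Yan et al. but keeps its ideas.

Yan et al. support the exponential bound with the Max-Cut instances of Monien and Tscheuschner (2010) and with experiments, and they do not analyze gradient descent. Section 5 supplies a proof, using a reweighted variant of a construction of Michel and Scott (2024).

**Proof ideas.** Two observations account for the simplification.

First, the objective need not *equal* the cut weight. It is enough that the cut bounds it from above, edge by edge, and that a vertex switching sides can attain the bound on its own edges. A vertex does this by moving far away, or in a tree by moving next to a pivot. So we never have to confine vertices to small regions.

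Second, the points equidistant from two distinct points form a hyperplane, *wherever those two points are*. Two pivots with no constraint on their relative position therefore remove one dimension. This replaces the simplex and all the geometry that comes with it.

## 2 Preliminaries

### 2.1 Discrete objectives and PLS

The class PLS (Johnson et al., 1988) contains the local search problems in which one can find a solution, evaluate it, and improve it when possible, all in polynomial time. A *reduction* consists of two polynomial-time maps. One sends instances to instances, and the other sends each local optimum of the new instance to a local optimum of the old one.

> **LocalMaxCut.**
> *Input:* A graph $G=(V,E)$ with $E\neq\emptyset$ and positive integer weights $w_{uv}$.
> *Output:* A cut in which no vertex has positive *gain*. The gain of $v$ is the change in cut weight when $v$ *flips*, that is, switches sides.

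This problem is PLS-complete (Schäffer and Yannakakis, 1991).

Each of the next three problems takes a set of items and a list of triplets with non-negative weights. The *value* of a representation is the total weight of the triplets it satisfies. A *move* relocates one item, and the task is to find a representation in which no move increases the value. As in Yan et al., distinct items occupy distinct locations. We identify an item with its location.

> **LocalContrastive-Euclidean.** Items are points of $\mathbb R^d$. The triplet $(x,y,z)$ is satisfied if $\|x-y\|\le\|x-z\|$.

> **LocalBetweenness-Euclidean.** Items are points of $\mathbb R^d$. The triplet $(x,y,z)$ is satisfied if $\max\{\|x-y\|,\|y-z\|\}\le\|x-z\|$.

> **LocalContrastive-Tree.** Items are the leaves of a rooted binary tree. The triplet $(x,y,z)$ is satisfied if some subtree contains $x$ and $y$ but not $z$, written $xy|z$. A move removes a leaf and reattaches it on an edge or above the root.

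Any three leaves satisfy exactly one of $xy|z$, $xz|y$ and $yz|x$. In all three problems, moving an item affects only the triplets that contain it.

### 2.2 Continuous objectives and CLS

The class CLS (Daskalakis and Papadimitriou, 2011) is the continuous counterpart of PLS. A point $x$ of a box is *stationary* for a function $g$, or a *KKT point*, if $\langle y-x,\nabla g(x)\rangle\ge0$ for all $y$ in the box.

> **QuadraticProgram-KKT.**
> *Input:* A quadratic polynomial $q(x_1,\dots,x_n)$ with rational coefficients.
> *Output:* A stationary point of $q$ on $[0,1]^n$.

This problem is CLS-complete (Fearnley et al., 2024).

> **LocalTripletLoss-Euclidean.**
> *Input:* Items $V$, two fixed pivots $A,B\in\mathbb R^d$, triplets on $V\cup\{A,B\}$ with weights $w_{xyz}\ge0$, and a margin $\alpha>0$.
> *Output:* A placement of $V$ in $[0,1]^d$, not necessarily injective, that is stationary for
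> $$\mathcal L=\sum_{(x,y,z)}w_{xyz}\max\{\|x-y\|^2-\|x-z\|^2+\alpha,\ 0\}.$$

## 3 PLS-hardness for the discrete objectives

All our reductions start from LocalMaxCut and use two types of triplets.

**Type A (Edge pair at a pivot $X$).** For an edge $uv$, these are $(u,X,v)$ and $(v,X,u)$, each of weight $w_{uv}$.

**Type B (Guard pair for pivots $Y,Z$).** For an item $x$, these are $(x,Y,Z)$ and $(x,Z,Y)$, each of a large weight $M$.

The *score* of an edge is the number of its Type A triplets that are satisfied. Each reduction reads a cut from the representation and fixes a constant $c\in\{0,1\}$. The *cap* of an edge is $2$ if the edge is cut and $c$ otherwise. Thus
$$\sum_{uv\in E}w_{uv}\operatorname{cap}(uv)=c\sum_{uv\in E}w_{uv}+(2-c)\cdot(\text{cut weight}).\tag{1}$$
An edge is *full* if its score equals its cap.

**Lemma 3.1.** *Suppose that no score exceeds its cap and that $v$ has positive gain. A move of $v$ is improving if it flips $v$ alone, makes all edges at $v$ full, and preserves the satisfied weight outside Type A.*

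**Proof.** Only the scores of edges at $v$ change. They go from at most their old caps to exactly their new caps. By (1), the value rises by at least $2-c$ times the gain of $v$. ∎

### 3.1 The case $d=1$

Sections 3.1 and 3.2 apply to both Euclidean problems. Call an embedding *far-stable* if the destinations of all improving moves lie in a bounded set. A local optimum has no improving moves, so it is far-stable.

Let $I_G$ be the instance on $V\cup\{X\}$ that consists of the edge pairs at $X$.

**Lemma 3.2.** *In every far-stable embedding of $I_G$ in a line, $X$ splits $V$ into a locally maximum cut.*

**Proof.** Take $X$ as the origin. Set $c=1$ for contrastive triplets and $c=0$ for betweenness triplets. Consider an edge $uv$ with $|u|\le|v|$.

- If $u$ and $v$ have opposite signs, then $|u-v|=|u|+|v|$, and the score is $2$ in both problems.
- If they have the same sign, then $|u-v|=|v|-|u|<|v|$. The betweenness score is $0$. The contrastive triplet $(v,X,u)$ fails, and $(u,X,v)$ holds exactly when $|v|\ge2|u|$.

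So no score exceeds its cap, and moving a vertex to any sufficiently distant point on the other side makes all its edges full. If the vertex had positive gain, all these moves would be improving by Lemma 3.1, contrary to far-stability. ∎

### 3.2 Hardness in every dimension

The *lift* of an instance $I$ adds two new pivots $Y,Z$ and a guard pair for each item of $I$. Here $M$ is one more than the total weight of $I$.

**Lemma 3.3.** *Let $d\ge1$. A far-stable embedding of the lift of $I$ in $\mathbb R^{d+1}$ places all items of $I$ in a hyperplane $H\cong\mathbb R^d$, where they form a far-stable embedding of $I$.*

**Proof.** Let $H$ be the perpendicular bisector of $Y$ and $Z$. In either problem, the two guards of $x$ hold together only if $x\in H$, and they do hold at every sufficiently distant point of $H$.

If $x$ violated a guard, moving it to any such point would gain at least $M$ and lose less than $M$, contrary to far-stability. So all guards hold, and all items of $I$ lie in $H$.

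A move to a sufficiently distant point of $H$ keeps all guards satisfied. It therefore improves the lift exactly when it improves $I$. ∎

**Theorem 3.4.** *LocalContrastive-Euclidean and LocalBetweenness-Euclidean are PLS-hard in every fixed dimension $d\ge1$.*

**Proof.** Lift $I_G$ a total of $d-1$ times. The result has $N=|V|+2d-1$ items, and each lift lengthens the weights by $O(\log N)$ bits. The construction is therefore polynomial, even in $d$.

By Lemma 3.3, applied $d-1$ times, a local optimum restricts to a far-stable embedding of $I_G$ in a line. By Lemma 3.2, $X$ splits $V$ along this line into a locally maximum cut. To compute the cut, fix $v_0\in V$ and take the signs of $\langle v-X,v_0-X\rangle$. ∎

### 3.3 Hardness for trees

**Theorem 3.5.** *LocalContrastive-Tree is PLS-hard.*

**Proof.** The items are $V\cup\{Y,Z\}$. Give each edge its edge pairs at both $Y$ and $Z$. Give each vertex its guard pair, with $M$ one more than the total Type A weight.

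A vertex $v$ satisfies at most one of its guards $vY|Z$ and $vZ|Y$, and it can satisfy one by becoming the sibling of a pivot. So in a local optimum it satisfies exactly one. Hence one child of the root has $Y$ below it and the other has $Z$. These two subtrees define a cut of $V$.

The edge pair at a pivot $X\in\{Y,Z\}$ consists of $uX|v$ and $vX|u$. It contributes $0$ to the score if $uv|X$, and $1$ otherwise. Set $c=1$.

- If $u$ is on the side of $Y$ and $v$ is on the side of $Z$, then $uY|v$ and $vZ|u$. The score is $2$.
- If both are on the side of $Y$, then $uv|Z$, so the score is at most $1$. It equals $1$ if $u$ or $v$ is the sibling of $Y$. The side of $Z$ is symmetric.

So no score exceeds its cap. Making $v$ the sibling of the opposite pivot flips $v$ alone, makes its edges full, and leaves one of its guards satisfied. By Lemma 3.1, no vertex has positive gain. ∎

## 4 CLS-hardness for the continuous objective

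**Theorem 4.1.** *LocalTripletLoss-Euclidean is CLS-hard in every dimension $d\ge1$.*

**Proof.** Let $q$ be an instance of QuadraticProgram-KKT, and put $\Delta(x,y,z)=(x-y)^2-(x-z)^2$. The identities
$$x^2=\Delta(0,x,1)+1,\qquad 2x=\Delta(x,0,1)+1,\qquad 2xy=\Delta(x,0,y)+\Delta(0,y,1)+1$$
express $q$, up to a constant, as a linear combination of terms $\Delta$. Swapping the last two arguments negates $\Delta$, so we can make all coefficients non-negative.

Read each term as a triplet whose weight is its coefficient. The variables are the items, and $0$ and $1$ stand for the pivots $A=(0,\dots,0)$ and $B=(1,\dots,1)$. Set $\alpha=d+1$. Squared distances in $[0,1]^d$ are at most $d$, so the first argument of every maximum in $\mathcal L$ is positive. Therefore
$$\mathcal L=\text{const}+q(x^{(1)})+\dots+q(x^{(d)}),\tag{2}$$
where $x^{(j)}\in[0,1]^n$ lists the $j$-th coordinates of the items. At a stationary point of $\mathcal L$, the vector $x^{(1)}$ is stationary for $q$. ∎

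The case $d=1$ also covers the linear model $x\mapsto\theta^\top x$ with $\theta\in[0,1]^n$. As Yan et al. observe, one takes the standard basis vectors as data.

## 5 Hard examples for local search

The hardness proofs are now complete. This section proves the unconditional part of the main theorem.

**Theorem 5.1.** *Fix one of the four problems and, where relevant, a dimension $d$. For every $k\ge1$ there are an instance with $O(k)$ items and $O(k)$-bit weights, and a starting point, from which reaching a local optimum takes $\Omega(3^k)$ steps. For the discrete problems, this holds for every sequence of improving moves. For the Triplet Loss, it holds for projected gradient descent with any non-negative step sizes.*

We need a long run of flips that each gain exactly $1$. We obtain it from the recursion of Michel and Scott (2024), with different weights and attachment points.

**Lemma 5.2.** *There are a graph with $O(k)$ vertices and positive integer weights of $O(k)$ bits, and cuts $S_0,\dots,S_L$ with $L\ge3^k$, such that each $S_{t+1}$ arises from $S_t$ by a flip of gain $1$. Every other flip at these cuts has negative gain.*

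**Proof.** We first forbid one vertex $s$ to flip, and maintain two further properties.

- The vertex $s$ has two neighbors, $a$ and $z$. In $S_0$, the edge $sa$ is uncut and has some weight $m$, while $sz$ is cut and has weight $1$.
- The flip sequence $R$ begins with $a$, flips $z$ only at its last step, and flips every vertex except $s$ an odd number of times.

Start with the triangle $w_{sa}=3$, $w_{az}=2$, $w_{zs}=1$ and $R=(a,z)$. For the inductive step, replace $s$ by a cycle $p_0p_1\cdots p_8p_0$ whose edges have weights, in order,
$$3m+6,\quad 2m+5,\quad 2m+5,\quad 2m+4,\quad m+3,\quad m+3,\quad m+2,\quad 1,\quad 1.$$
Join $p_1,p_4,p_7$ to $a$ with weight $m$, and join $p_2,p_5,p_8$ to $z$ with weight $1$. Initially $p_2,p_4,p_6,p_8$ are on the side of $a$, and the other $p_i$ are on the side of $z$. The new $s,a,z$ will be $p_0,p_1,p_8$, and the new sequence is
$$p_1,\ R,\ p_2,\ p_3,\ p_4,\ R,\ p_5,\ p_6,\ p_7,\ R,\ p_8.$$
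Both properties are preserved, so it remains to check the gains.

*Old vertices.* The vertices $p_1,p_4,p_7$ are never all on one side. They therefore act on $a$ as the old $s$ would from their majority side. The same holds for $p_2,p_5,p_8$ and $z$. Each majority switches whenever one of its three vertices flips.

Hence each copy of $R$ starts from $S_0$ or its mirror image with both majorities on the side of $a$, and the induction hypothesis applies through its final cut. At all other times the old vertices are in such a starting state, except that the first majority is reversed. Then $a$ has gain $1-2m$, so all old vertices have negative gain.

*New vertices.* Exactly one cycle edge is uncut at any time. It joins the cycle vertex flipped *last* (initially $p_0$) to the *next* one. Every other $p_i$ has negative gain, since its two cycle edges outweigh its third edge, if it has one.

For $1\le i\le8$, the cycle edges contribute $\delta_i$ to the gain of $p_i$ while it is next, and $-\delta_i$ while it is last. Here $\delta_i$ is the weight of the cycle edge before $p_i$ minus that of the edge after it.

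- For $i=3,6$ we have $\delta_i=1$, so the two gains are $1$ and $-1$.
- For $i=1,4,7$ we have $\delta_i=m+1$. While next, $p_i$ is opposite $a$ and has gain $1$. While last, it has gain at most $-(m+1)+m=-1$.
- For $i=2,5,8$ we have $\delta_i=0$. The vertex $p_i$ is next throughout a copy of $R$, and it is opposite $z$ until the final flip of that copy. Its gain is $-1$ until then, $1$ afterwards, and $-1$ once it has flipped.

After $k$ rounds, join $s$ to a new vertex on the opposite side by an edge of weight $m+2$. Both ends of this edge always have negative gain, so the ban on flipping $s$ can be dropped. ∎

**Proof of Theorem 5.1 (discrete problems).** We apply the reductions of Section 3 to this graph, first for trees and for the line.

For trees, start with the two leaves $Y,Z$. Insert the vertices one at a time, each as the sibling of $Y$ or $Z$ according to $S_0$.

On the line, add to $I_G$ a twin pivot $X'$ and triplets $(X,X',v)$ and $(X',X,v)$ for each vertex $v$. Give these a common integer weight larger than the total weight of $I_G$. A vertex between $X$ and $X'$ satisfies neither triplet. A vertex at distance at least $|X-X'|$ from both satisfies as many as possible, namely two contrastive triplets or one betweenness triplet. Start with $X=0$, $X'=1$, and the $i$-th vertex at $\pm3^i$ according to $S_0$.

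In both cases the following invariant holds with $t=0$: *the heavy triplets contribute their maximum, the cut is $S_t$, and all edges are full.*

An improving move keeps the heavy contribution maximal, so by (1) it must increase the cut weight. Moving a pivot cannot do this. On the line, no vertex is between the twins before or after the move, so the twin that stays put determines the cut. In a tree, the move preserves the tree induced on $V$, whose top split is $S_t$. The new cut is thus either $S_t$ or has an empty side.

So the move flips one vertex, and the new cut is $S_{t+1}$. If $c=0$, edges are always full. If $c=1$, the upper bound (1) rises by exactly $1$ and the integer value rises by at least $1$, so all edges are full again. The invariant therefore persists. While $t<L$, Lemma 3.1 provides improving moves, which on the line have arbitrarily distant destinations.

For higher dimensions, lift the line instance repeatedly. Each time, start with $Y,Z$ as mirror images in the hyperplane containing the old items, closer to each other than to any old item. All guards then hold, and no improving move breaks one. So every improving move is an improving move of the old instance within that hyperplane. By Lemma 3.3 and induction, fewer than $L$ moves never reach a far-stable embedding. ∎

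**Proof of Theorem 5.1 (Triplet Loss).** View cuts as corners of $[0,1]^V$. Apply the reduction of Theorem 4.1 to $q=-F$, where
$$F(x)=\sum_{uv\in E}w_{uv}(x_u+x_v-2x_ux_v).$$
Start every $x^{(j)}$ at $S_0$. By (2), a step of size $\eta$ replaces each $x=x^{(j)}$ by $x+\eta\nabla F(x)$, clipped to the cube.

Put $e_t=S_{t+1}-S_t$. Consider an iterate of the form
$$x=S_t+\lambda e_t+\mu e_{t+1},\qquad 0\le\lambda<1,\quad 0\le\mu\le\max\{0,\lambda-\tfrac12\},\tag{3}$$
with $t\le L-2$. It suffices to show that $x$ is not stationary, and that the next iterate has the same form with $t$ larger by at most $2$.

The function $F$ is affine in each variable, so its derivative at a corner in the direction of a flip is the gain of that flip. Moreover, $\nabla F$ is affine and $x=(1-\lambda)S_t+(\lambda-\mu)S_{t+1}+\mu S_{t+2}$. Lemma 5.2 thus gives the following directional derivatives.

| Direction | at $S_t$ | at $S_{t+1}$ | at $S_{t+2}$ | at $x$ |
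|---|---|---|---|---|
| $e_t$ | $1$ | $1$ | $\ge3$ | $\ge1$ |
| $e_{t+1}$ | $\le-1$ | $1$ | $1$ | $\le2\lambda-1$ |
| flip of any other vertex | $\le-1$ | $\le-1$ | $\le1$ | $\le2\mu-1<0$ |

The entry $\ge3$ is $F(S_{t+2})-F(S_t+e_{t+1})$. By the first row, $x$ is not stationary. By the last row, a step changes only $\lambda$ and $\mu$, say to $\lambda'$ and $\mu'$.

If $\lambda'=1$, the new iterate lies on the segment from $S_{t+1}$ to $S_{t+2}$, as required. Otherwise $\lambda'\ge\lambda+\eta$. If $\lambda\le\frac12$, the second row gives $\mu'=\mu=0$. If $\lambda>\frac12$, it gives $\mu'\le\mu+\eta\le\lambda'-\frac12$. In both cases (3) holds with the same $t$. ∎

## Conclusion

The discrete hardness results for contrastive learning follow from two pairs of triplets, and the continuous one from three identities. The same reductions, with one added pivot in the Euclidean case, give exponential lower bounds for improving moves and for projected gradient descent. These bounds use a chosen starting point. They leave open the questions of Yan et al. about random initialization and smoothed analysis.
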